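# One Coin Against Self-Fulfilling Bias: Dimension-Free Learning in Quasilinear Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader that models its own effect on prices, and optimizes against the model, can settle on a poor trade that confirms its beliefs. Exploration is the natural remedy, but general methods of exploration slow down as the number of goods grows. We show that it suffices to toss one coin per round and scale the whole order slightly up or down. Suppose that the trader has concave quasilinear utility, that prices and trades are bounded, and that its expenditure is convex in its trade. Then its regret over $T$ rounds is $O(T^{3/4}+\eta T)$, even if the market keeps changing. The constants depend on the Euclidean size of prices and trades, but not on the number of goods. The parameter $\eta$ measures the asymmetry caused by the other agents' income effects, and is zero when they are quasilinear. Both terms are optimal among bounds independent of dimension. With smoothness and strong convexity, the first term improves to $\sqrt{T\log T}$. When several such traders share a quasilinear market with the corresponding convexity, private coins give each of them vanishing average regret, whereas a common coin gives them the joint payoff of an optimal cartel.

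**Keywords:** multiagent learning, conjectural equilibrium, price impact, bandit optimization

## 1. Introduction

An agent learning among other agents sees only the consequences of the actions it takes. Wellman and Hu (1998) studied what this does to a trader that tries to learn its influence on prices. Their trader fits a linear conjecture for each good, and trades optimally against it. In their experiments the system usually reaches a *conjectural equilibrium*, where the trader predicts the outcome of its own trade correctly but may be wrong about every alternative. Its payoff depends on its initial belief, and can be lower than that of a price taker. They named this phenomenon *self-fulfilling bias*.

### 1.1. Bias and the Cost of Exploration

Wellman and Hu proved that a trader who knows the others' entire demand function does at least as well as a price taker. They asked how a trader without that knowledge might escape the bias, and suggested exploration and richer models.

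With many goods, both remedies look expensive. Even a linear model of $m$ interacting markets has on the order of $m^2$ coefficients. Dispensing with a model and experimenting directly on noisy payoffs requires on the order of $m^2$ rounds in the worst case, even for smooth and strongly concave payoffs (Shamir, 2013). A trader in ten thousand markets would seem to be stuck with its bias.

These estimates ignore the fact that the environment consists of other *optimizing* agents. In the absence of income effects, their responses are reciprocal: buying good $j$ moves the price of good $l$ exactly as much as buying $l$ moves the price of $j$. We show that reciprocity removes the dependence on $m$, and we determine the cost of its failure.

### 1.2. A Study in Proportional Experiments

We consider a trader with concave quasilinear utility, in a market with bounded prices and trades. In each round it multiplies its planned trade by $1+\delta$ or $1-\delta$, according to a coin toss, and observes the resulting price vector, possibly with noise. Our findings are as follows.

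1. If expenditure is convex in the trade, regret relative to the best fixed plan is $O(T^{3/4}+\eta T)$ for any number of goods. Here $\eta$ measures the failure of reciprocity. No parametric form, sparsity, low rank, or stationarity is assumed. If payoffs are smooth and expenditure is strongly convex, $T^{3/4}$ improves to $\sqrt{T\log T}$ (Theorems 1 and 2).

2. Neither $T^{3/4}$ nor $\eta T$ can be improved by any learner, uniformly in the number of goods. Without convexity, finding the global optimum can take exponentially many rounds (Theorem 5).

3. When several agents use the rule in a quasilinear market with the corresponding convexity, private coins make it optimize individual payoffs, and a common coin makes it optimize their sum (Theorem 3).

4. In a fixed, smooth, noiseless quasilinear market, convexity is not needed to reach a trade that is approximately optimal to first order and nearly as good as the starting trade, or better. The number of rounds is again independent of $m$ (Theorem 4).

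Thus, in high-dimensional markets with convex expenditure, the worst-case loss per round that no learner can remove is of order $\eta$.

## 2. Multiagent Market Framework

### 2.1. Prices and Expenditure

There are $m$ goods besides money. The strategic agent makes a net trade $z\in\mathbb R^m$, and its utility is $u(z)$ less the money it pays. Its plans lie in a compact convex set $K$ containing $0$. To leave room for experiments, utilities and prices are defined on $2K$. All norms are Euclidean.

*Definition 1.* A *market* is a continuously differentiable map $P$ from a neighborhood of $2K$ to $\mathbb R^m$, giving the prices at which the other agents supply $z$. The agent's *expenditure* and *payoff* are

$$M(z)=z\cdot P(z),\qquad \pi(z)=u(z)-M(z).$$

Writing $J$ for the Jacobian of $P$, the *asymmetry* of the market is

$$\max_{z\in 2K}\left|\big(J(z)-J(z)^\top\big)z\right|.$$

Adding a known vector $p_0$ to all prices, and $p_0\cdot z$ to $u$, changes nothing. We therefore measure prices from an arbitrary reference point and leave their signs unrestricted.

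Suppose the other agents are competitive, with concave quasilinear utilities. Let $C(z)$ be the least total value they must give up to supply $z$. Then $C$ is convex and $P=\nabla C$, so the asymmetry is zero. We call a market of this form *quasilinear*.

For general smooth consumers, let $z_i$ be the excess demand of consumer $i$, and $b_i$ the derivative of its demand with respect to income. Where aggregate demand has an invertible Jacobian, the Slutsky equation gives $J^{-1}=-S+\sum_i b_iz_i^\top$ with $S$ symmetric. Hence

$$J-J^\top=J\sum_i\big(z_ib_i^\top-b_iz_i^\top\big)J^\top .$$

Asymmetry is therefore due entirely to income effects. The Cobb-Douglas consumers in Wellman and Hu's experiments have such effects, so their markets are not in general quasilinear.

The framework also describes a seller who posts prices for $m$ products. Let $z$ be the vector of markups over unit cost, let $-P(z)$ be expected demand, and put $u=0$. Then $\pi$ is profit, and convex expenditure means concave profit. With quasilinear buyers, demand is the negative gradient of consumer surplus, so the asymmetry is again zero.

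### 2.2. Repeated Trading

In round $t$, the environment selects a market $P_t$, with expenditure $M_t$ and payoff $\pi_t$. The selection may depend on the entire history, so the other agents may be learning too. It may not depend on the agent's current coin toss. The agent then trades $z_t\in2K$ and observes a single vector $p_t$.

Throughout, we assume the following bounds.

- $|x|\le D$ on $K$, and $|P_t|\le G$ on $2K$.
- The known function $u$ is concave and $G$-Lipschitz, with $u(0)=0$.
- Conditional on everything up to and including the choice of $z_t$, the observation $p_t$ has mean $P_t(z_t)$ and satisfies $\mathbb E|p_t|^2\le G^2$.

*Definition 2.* The agent's *regret* is

$$R_T=\max_{x\in K}\ \mathbb E\sum_{t=1}^T\big(\pi_t(x)-\pi_t(z_t)\big).$$

As usual, the comparison holds the sequence of markets fixed. In a stationary market, the benchmark is the payoff of an agent with a perfect conjecture. It is at least the competitive payoff whenever the competitive trade lies in $K$.

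The product $GD$ is the scale of one round's payoff. If each price and each quantity is of order one, then $GD$ is of order $m$. Our bounds then say that regret *per good* does not grow with $m$.

## 3. Learning Agents

### 3.1. Experiments on Separate Goods

Wellman and Hu's strategic agent conjectures that the price of good $j$ will be $\alpha_j+\beta_jz_j$. Independent small perturbations of the different goods would teach it the true own-price slopes $\beta_j=J_{jj}$. This does not remove the bias.

For example, let $u(z)=\sum_jz_j$, and let every price equal $\sum_jz_j$. The best payoff is $1/4$. An agent that predicts prices correctly, and optimizes against the true slopes $\beta_j=1$, satisfies $1=\sum_lz_l+z_j$ for each $j$. It buys $1/(m+1)$ of each good and earns only $m/(m+1)^2$.

What the agent needs is its marginal expenditure,

$$\nabla M(z)=P(z)+J(z)^\top z. \tag{1}$$

An experiment in direction $v$ reveals $Jv$, so recovering $J^\top z$ appears to require $m$ experiments. But if $J$ is symmetric, then $J^\top z=Jz$, and the single direction $v=z$ suffices.

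### 3.2. Scaling Agents

This observation has an exact form for experiments of finite size. Fix $0<\delta\le1/2$, and let $\langle\cdot\rangle$ denote the average over $s\in[1-\delta,1+\delta]$. For $x\in K$, define

$$F(x)=\left\langle \frac{M(sx)}{s}\right\rangle,\qquad \bar g(x)=\frac{(1+\delta)P\big((1+\delta)x\big)-(1-\delta)P\big((1-\delta)x\big)}{2\delta}.$$

LEMMA 1 *We have $\nabla F(x)=\langle\nabla M(sx)\rangle$. If the asymmetry is at most $\eta$, then $|\bar g(x)-\nabla F(x)|\le\eta$. If $M(z)-\mu|z|^2$ is convex, then so is $F(x)-\mu|x|^2$.*

**Proof:** The first claim follows by differentiating under the integral. By the fundamental theorem of calculus,

$$\bar g(x)=\left\langle\frac{d}{ds}\big[sP(sx)\big]\right\rangle=\big\langle P(sx)+J(sx)\,sx\big\rangle .$$

By (1), this differs from $\langle\nabla M(sx)\rangle$ by $\big\langle (J(sx)-J(sx)^\top)\,sx\big\rangle$, which has norm at most $\eta$. Finally, since $\langle s\rangle=1$,

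$$F(x)-\mu|x|^2=\big\langle \big(M(sx)-\mu|sx|^2\big)/s\big\rangle,$$

which is an average of convex functions. ∎

*Definition 3.* A *scaling agent* has parameters $\delta\in(0,1/2]$ and $b,\mu\ge0$, with $b+\mu>0$. It starts with $\alpha_1=0$. In round $t$ it sets $\beta_t=\mu+b/t$ and plans the trade

$$x_t=\arg\max_{x\in K}\ u(x)-(\alpha_t+\beta_tx)\cdot x. \tag{2}$$

It tosses a fair coin $\sigma_t\in\{-1,1\}$, trades $z_t=(1+\delta\sigma_t)x_t$, observes $p_t$, and updates

$$\alpha_{t+1}=\alpha_t+\frac{h_t-\alpha_t}{t+1},\qquad\text{where}\quad h_t=\Big(1+\frac{\sigma_t}{\delta}\Big)p_t-2\mu x_t. \tag{3}$$

The agent still optimizes against a separate linear conjecture for each good, and it stores no cross-price coefficients. With $\mu=0$, update (3) is adaptive price expectation plus the term $\sigma_tp_t/\delta$. That term aims the conjecture at marginal expenditure, rather than at the posted price. For a seller, the experiment is a storewide change in markups.

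## 4. Theoretical Analysis

### 4.1. Approaching the Payoff of a Perfect Conjecture

THEOREM 1 *Suppose every market $P_t$ has convex expenditure on $2K$ and asymmetry at most $\eta$. Then the scaling agent with $\mu=0$, $\delta=T^{-1/4}/4$, and $b=2GT^{3/4}/D$ satisfies*

$$R_T\le 8GD\,T^{3/4}+2\eta DT.$$

**Proof:** We first bound the regret for the smoothed expenditures $F_t$, and then the cost of experimenting. For later use, the first part allows any parameters for which every $M_t(z)-\mu|z|^2$ is convex.

Put $f(x)=\mu|x|^2-u(x)$. By (3), $t\alpha_t=\sum_{\tau<t}h_\tau$. Hence $x_t$ minimizes over $K$ the function

$$\Psi_t(x)=b|x|^2+\sum_{\tau<t}h_\tau\cdot x+tf(x).$$

Strong convexity gives $\Psi_t(x)\ge\Psi_t(x_t)+(b+\mu t)|x-x_t|^2$ on $K$.

Let $V_t=\min_{x\in K}[\Psi_t(x)+h_t\cdot x]$ and $V_0=0$. Then $\Psi_t(x_t)\ge V_{t-1}+f(x_t)$. Completing the square,

$$V_t\ge V_{t-1}+f(x_t)+h_t\cdot x_t-\frac{|h_t|^2}{4(b+\mu t)}.$$

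Sum over $t$, and use $V_T\le\Psi_T(x)+h_T\cdot x$. For every $x\in K$ we obtain

$$\sum_t\big[h_t\cdot(x_t-x)+f(x_t)-f(x)\big]\le bD^2+\sum_t\frac{|h_t|^2}{4(b+\mu t)}.$$

Given the history and $P_t$, the mean of $h_t$ is $\bar g_t(x_t)-2\mu x_t$. By Lemma 1, this is within $\eta$ of the gradient at $x_t$ of the convex function $F_t-\mu|\cdot|^2$. Since $|x_t-x|\le 2D$,

$$\mathbb E\sum_t\big[(F_t-u)(x_t)-(F_t-u)(x)\big]\le bD^2+\sum_t\frac{\mathbb E|h_t|^2}{4(b+\mu t)}+2\eta DT. \tag{4}$$

Let $\mathbb E_\sigma$ denote the average over the current coin. The true regret in round $t$, namely $\pi_t(x)-\mathbb E_\sigma\pi_t(z_t)$, exceeds the bracket in (4) by

$$[F_t(x)-M_t(x)]+[M_t(x_t)-F_t(x_t)]+[\mathbb E_\sigma M_t(z_t)-M_t(x_t)]+[u(x_t)-\mathbb E_\sigma u(z_t)]. \tag{5}$$

To bound these terms, fix any $y\in K$ and put $e(s)=M_t(sy)$. This function is convex on $[0,2]$, and $|e(s)|\le sGD$. For $s\le3/2$ it follows that

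$$-GD\le e'(0)\le e'(s)\le2\big(e(2)-e(3/2)\big)\le7GD.$$

For $|s-1|\le\delta$ we therefore have

$$|e(s)/s-e(1)|\le|e(s)/s-e(s)|+|e(s)-e(1)|\le8GD|s-1|.$$

As $\langle|s-1|\rangle=\delta/2$, each of the first two terms of (5) is at most $4GD\delta$. The slope bounds show that the third is at most $4GD\delta$. The fourth is at most $GD\delta$, since $u$ is Lipschitz.

With $\mu=0$ we have $\mathbb E|h_t|^2\le(1+\delta^{-2})G^2$. Thus

$$R_T\le bD^2+\frac{(1+\delta^{-2})G^2T}{4b}+13GD\delta T+2\eta DT .$$

For the stated parameters, the first three terms sum to at most $(2+\tfrac{17}{8}+\tfrac{13}{4})GDT^{3/4}\le8GDT^{3/4}$. ∎

An arbitrary initial belief $\alpha_1$ adds $\alpha_1\cdot x$ to each $\Psi_t$, and so adds at most $2|\alpha_1|D$ to the bound. Its total cost is bounded, however long the agent trades.

THEOREM 2 *Suppose every market has asymmetry at most $\eta$. Suppose also that on $2K$, the functions $u$ and $M_t$ have $L$-Lipschitz gradients, and $M_t(z)-\mu|z|^2$ is convex for a known $\mu>0$. Take $b=0$ and*

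$$\delta^4=\frac{G^2(1+\ln T)}{\mu LD^2T},$$

*with $T$ large enough that $\delta\le1/2$. Then the scaling agent satisfies*

$$R_T\le4GD\sqrt{(L/\mu)\,T(1+\ln T)}+2\eta DT.$$

**Proof:** We bound (4) and (5) again. Strong convexity along the ray through $y\in K$ gives $y\cdot(P_t(2y)-P_t(0))\ge2\mu|y|^2$, so $\mu|y|\le G$. Hence

$$\mathbb E|h_t|^2\le\big(\sqrt{1+\delta^{-2}}+2\big)^2G^2\le8G^2/\delta^2.$$

The right side of (4) is thus at most $2G^2(1+\ln T)/(\mu\delta^2)+2\eta DT$.

With $e$ as before, let $\rho(s)=e(s)-e(1)-e'(1)(s-1)$. Then $0\le\rho(s)\le LD^2(s-1)^2/2$. Since $e(0)=0$, we have $\rho(0)=e'(1)-e(1)$, and so

$$\frac{e(s)}s-e(1)=\rho(0)(s-1)+\frac{\rho(s)-\rho(0)(s-1)^2}{s}.$$

The first term on the right averages to zero. The second has absolute value at most $LD^2(s-1)^2$. So each of the first two terms of (5) is at most $LD^2\delta^2/3$. Each of the last two is at most $LD^2\delta^2/2$, because $\mathbb E_\sigma z_t=x_t$. Therefore

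$$R_T\le\frac{2G^2(1+\ln T)}{\mu\delta^2}+2LD^2\delta^2T+2\eta DT,$$

and substituting $\delta$ gives the result. ∎

Regret of order $\sqrt T$ is unavoidable even for one product with linear demand (Keskin & Zeevi, 2014). Under the conditions of Theorem 2, a nonlinear quasilinear market in any number of goods is thus learned at the one-good rate, up to a logarithmic factor.

### 4.2. Several Strategic Agents

Wellman and Hu distinguish two goals for multiagent learning: the success of an individual learner, and the joint success of a group. The scaling rule serves either one.

Let there be $k$ strategic agents, whose utilities $u^i$ and plan sets $K^i$ satisfy our standing bounds. Prices depend on their total trade $Z_t=\sum_iz^i_t$, through quasilinear markets $P_t$ defined on $2\sum_iK^i$ and bounded by $G$. The market is chosen before the coins are tossed. All agents observe the same $p_t$, which has conditional mean $P_t(Z_t)$ and second moment at most $G^2$. No agent observes another's trade or utility.

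THEOREM 3 *Let every agent use the scaling rule with the parameters of Theorem 1.*

*(a) Suppose the coins are independent, and $z\mapsto z\cdot P_t(z+w)$ is convex on $2K^i$ for each agent $i$ and each possible total $w$ of the others. Then each agent has regret at most $8GDT^{3/4}$.*

*(b) Suppose in addition that $P_t(Z)=a+BZ$ for all $t$, with $B$ symmetric and positive semidefinite. Let $z^*\in\prod_iK^i$ be a Nash equilibrium of the one-round game with action sets $2K^i$, and let $Z^*$ be its total trade. Then*

$$\frac1T\sum_t\mathbb E\,(Z_t-Z^*)^\top B\,(Z_t-Z^*)\le8kGD\,T^{-1/4}.$$

*(c) Suppose instead that all agents use the same coin, and $Z\cdot P_t(Z)$ is convex. Then their expected total payoff is at least that of any fixed profile in $\prod_iK^i$, less $8kGDT^{3/4}$.*

**Proof:** (a) Agent $i$ faces the market $z\mapsto P_t(z+\sum_{l\ne i}z^l_t)$. This market has zero asymmetry and does not depend on $i$'s current coin, so Theorem 1 applies.

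(b) For a profile $z$ with total $Z$, put $\Delta^i=z^i-z^{i*}$. The first-order condition at the equilibrium gives

$$u^i(z^i)-u^i(z^{i*})\le\Delta^i\cdot(a+BZ^*+Bz^{i*}).$$

Agent $i$'s gain from switching unilaterally to $z^{i*}$ is therefore

$$u^i(z^{i*})-u^i(z^i)+\Delta^i\cdot(a+BZ+Bz^{i*})\ \ge\ \Delta^i\cdot B(Z-Z^*).$$

The right sides sum to $(Z-Z^*)^\top B(Z-Z^*)$. Now sum over rounds and apply (a).

(c) Regard the group as a single agent trading $km$ goods. Its plan set is $\prod_iK^i$, its utility is $\sum_iu^i(z^i)$, and its market is $(P_t(Z),\ldots,P_t(Z))$. This market is the gradient of $C_t(\sum_iz^i)$, and its expenditure $Z\cdot P_t(Z)$ is convex.

The standing bounds hold with $\sqrt kG$ and $\sqrt kD$, so the parameters $b$ and $\delta$ of Theorem 1 are unchanged. Problem (2) and update (3) separate across the $k$ agents. Hence the agents are jointly executing the single agent's rule, and Theorem 1 gives the claim. ∎

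In case (c), the agents may have quite different utilities, and they use no threats, transfers, or messages. One shared random bit per round gives them the cartel payoff in the limit.

### 4.3. Nonconvex Expenditure

Without convexity, proportional experiments still correct the agent's belief about small changes to its trade.

THEOREM 4 *Consider a fixed market, observed exactly, in which $\nabla M$ is $L$-Lipschitz on $2K$ and the asymmetry is at most $\varepsilon/16$, where $\varepsilon>0$. From any $x_0\in K$, an agent can find within $2+128LGD/\varepsilon^2$ rounds a trade $x\in K$ and a vector $q$ such that*

$$x\in\arg\max_{y\in K}\,[u(y)-q\cdot y],\qquad|q-\nabla M(x)|\le\varepsilon,\qquad\pi(x)\ge\pi(x_0)-\varepsilon^2/L.$$

**Proof:** Take $\delta=\min\{1/2,\ \varepsilon/(8LD)\}$. At the current plan $x_n$, spend two rounds to obtain $g=\bar g(x_n)$. By Lemma 1, $|g-\nabla M(x_n)|\le\varepsilon/16+LD\delta/2\le\varepsilon/8$.

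Let $x_{n+1}$ maximize $u(x)-g\cdot x-L|x-x_n|^2$ over $K$. This is again a best response to a linear conjecture. With $\Delta=x_{n+1}-x_n$, strong concavity and smoothness give

$$u(x_{n+1})-u(x_n)\ge g\cdot\Delta+2L|\Delta|^2,$$

$$M(x_{n+1})-M(x_n)\le g\cdot\Delta+\tfrac\varepsilon8|\Delta|+\tfrac L2|\Delta|^2 .$$

The payoff thus changes by at least $\frac{3L}2|\Delta|^2-\frac\varepsilon8|\Delta|$. This is always at least $-\varepsilon^2/L$, and it is at least $\varepsilon^2/(16L)$ when $|\Delta|>\varepsilon/(4L)$.

Stop at the first step with $|\Delta|\le\varepsilon/(4L)$. Since $|\pi|\le2GD$ on $K$, at most $64LGD/\varepsilon^2$ steps precede it. Return $x=x_{n+1}$ and $q=g+2L\Delta$. The optimality condition for $x_{n+1}$ gives the first claim. The second follows from $|q-\nabla M(x)|\le\varepsilon/8+3L|\Delta|\le\varepsilon$. The third holds because only the last step can lower the payoff. ∎

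In particular, an agent that starts from its competitive trade ends with at least its competitive payoff, less $\varepsilon^2/L$.

### 4.4. Limits of Learning

The following bounds apply to every randomized learner that observes the whole price vector, knows $T$, and may trade anywhere in $2K$.

THEOREM 5 *There is an absolute constant $c>0$ with the following property. For all $G,D>0$, $T\ge1$, and $m\ge2$, there is a plan set $K$ such that, with $u=0$, the following hold for every learner.*

*(a) Some fixed quasilinear market with convex expenditure, observed with Gaussian noise, forces*

$$R_T\ge cGD\min\{T^{3/4},\,m\sqrt T\}.$$

*(b) If $0<\eta\le G$ and $m>8T$, some fixed affine market with convex expenditure and asymmetry at most $\eta$, observed exactly, forces $R_T\ge c\,\eta DT$.*

*(c) If $T\le c\,e^{3(m-1)/8}$, some fixed smooth quasilinear market, observed exactly but not required to have convex expenditure, forces $R_T\ge cGDT$.*

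The proof is in the appendix. Together, Theorems 1 and 5 show that for convex expenditure and $0\le\eta\le G$, the best regret that can be guaranteed for every number of goods is

$$\Theta\big(GD\,T^{3/4}+\eta DT\big).$$

## 5. Related Work

Sandholm and Ygge (1997), like Wellman and Hu (1998), show that speculation based on a wrong model can be worse than price taking. Cooper, Homem-de-Mello, and Kleywegt (2015) and Baek, Farias, and Wu (2026) study sellers who optimize myopically against misspecified demand models.

The identity behind Lemma 1 is old. The Ramsey rule of optimal taxation uses Slutsky symmetry to express the optimality conditions through a proportional increase in all taxes (Ramsey, 1927; Mirrlees, 1976). Armstrong and Vickers (2018) use related structure in multiproduct pricing. In machine learning, equilibrium propagation obtains a full gradient from a single perturbation of an energy-minimizing system (Scellier & Bengio, 2017). What we add is its use as a one-observation learning rule in unknown and changing markets, the matching lower bounds, and the multiagent consequences.

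The analysis of a one-point gradient estimate through a smoothed objective follows Flaxman, Kalai, and McMahan (2005), and the update is dual averaging (Xiao, 2010). Later bandit methods attain $\sqrt T$ regret up to logarithms, with polynomial dependence on dimension (Hazan & Levy, 2014; Bubeck, Lee, & Eldan, 2017; Fokkema et al., 2024). Such dependence is necessary when only the payoff is observed (Shamir, 2013). Hu et al. (2016) prove lower bounds for abstract biased gradient oracles. Theorem 5(a) exhibits a similar tradeoff in an actual market, against all learners.

For nonparametric multiproduct pricing, Miao and Wang (2021) obtain $\sqrt T$ regret with polynomial dependence on dimension. They also handle inventory constraints, which we do not. Mueller, Syrgkanis, and Taddy (2019) remove the dependence on the number of products by assuming linear demand of low rank. Work on revealed preferences maximizes profit for homogeneous or separable valuations (Roth, Ullman, & Wu, 2016; Ji, Mehta, & Telgarsky, 2018). We know of no earlier dimension-free regret bound for profit that rests only on reciprocity and concavity.

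Correlated price experiments are known to produce supracompetitive outcomes (Hansen, Misra, & Pai, 2021), and Light and Wang (2026) relate them to conjectural-variations equilibria. Theorem 3(c) identifies an experiment that attains the joint optimum itself, with many goods and unlike agents. The passage from regret to equilibrium in Theorem 3(b) follows Even-Dar, Mansour, and Nadav (2009).

## 6. Conclusion

To escape self-fulfilling bias, a trader needs only the marginal cost of changing its trade. When the other agents have no income effects, their response to a proportional change in that trade reveals this cost for all goods at once. With convex expenditure, the trader can then approach the payoff of a perfect conjecture in a number of rounds that does not depend on the number of goods. Income effects leave a residual loss, whose removal can require a number of rounds proportional to $m$.

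Our results concern a quasilinear learner that experiments deliberately. They do not settle the convergence of Wellman and Hu's original, passive rule. Nor do they capture the gains from teaching other learners to behave differently. It would be interesting to know whether reciprocity helps with that problem too.

## Appendix

### Proof of Theorem 5

Put $d=m-1$, and write $z=(v,y)\in\mathbb R\times\mathbb R^d$. Let $K=[0,1]\times\{|y|\le1\}$ and $u=0$, so that the agent minimizes $M$. We work with $G=5$ and $D=\sqrt2$. The general case follows by replacing $P(z)$ with $\lambda P(z/\kappa)$, $K$ with $\kappa K$, and the noise with $\lambda$ times itself. This multiplies $G$ and the asymmetry by $\lambda$, $D$ by $\kappa$, and regret by $\lambda\kappa$.

In each part we draw a hidden vector $\theta$ at random and bound the average regret. Some value of $\theta$ then attains the bound.

**Part (a).** The best choice of $y$ will be $\theta$. To learn it quickly, the agent must move $v$ away from $1$, which is costly.

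*The markets.* Let

$$w=\tfrac1{64}\min\{T^{-1/4},\,d/\sqrt T\},\qquad\epsilon=w/216,\qquad r=(v-1)/w,\qquad q=\min\{r^2,1\}.$$

Define $\psi(r)=\int_0^r\max\{1-s^2,0\}^3\,ds$. This function is three times continuously differentiable and is constant on each side of $[-1,1]$. It satisfies

$$\psi^2\le q,\qquad0\le\psi'\le1,\qquad1-\psi'\le3q,\qquad|\psi''|\le2,\qquad|\psi'''|\le6.$$

Let $H(v)=\sqrt{w^2+(v-1)^2}-\sqrt{w^2+1}$. This function is analytic, convex, and $1$-Lipschitz, with $H(0)=0$. For $\theta$ uniform on $\{\pm1/\sqrt d\}^d$, set

$$C_\theta(z)=\int_0^v\frac{H(s)}s\,ds+\frac\epsilon4|y|^2-\epsilon w\,\psi(r)\,\theta\cdot y.$$

The prices and expenditure are

$$P_\theta=\nabla C_\theta=\Big(\frac{H(v)}v-\epsilon\psi'(r)\,\theta\cdot y,\ \ \frac\epsilon2y-\epsilon w\psi(r)\,\theta\Big),$$

$$M_\theta=H(v)+\frac\epsilon2|y|^2-\epsilon\phi(v)\,\theta\cdot y,\qquad\text{where }\phi(v)=v\psi'(r)+w\psi(r).$$

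Observations carry independent Gaussian noise, with variance $1$ in the first coordinate and $1/d$ in each other coordinate. As $|P_\theta|\le2$ on $2K$, the standing bounds hold.

*Convexity.* The $y$-block of the Hessian of $M_\theta$ is $\epsilon I$, and its Schur complement is

$$H''-\epsilon\phi''\,\theta\cdot y-\epsilon(\phi')^2.$$

Here $\phi'=2\psi'+v\psi''/w$ and $\phi''=3\psi''/w+v\psi'''/w^2$. Both vanish when $|r|\ge1$. When $|r|<1$, we have $|\phi'|\le6/w$, $|\phi''|\le18/w^2$, and $H''\ge1/(3w)$. Since $|\theta\cdot y|\le2$, the Schur complement is then at least $1/(3w)-72\epsilon/w^2=0$.

Thus $M_\theta$ is convex on $2K$. So is $C_\theta(z)=\int_0^1M_\theta(sz)\,ds/s$, and the market is quasilinear.

*Regret in one round.* Compare $z$ with $(1,\theta)\in K$. Since $\phi(1)=1$,

$$M_\theta(z)-M_\theta(1,\theta)=H(v)-H(1)+\frac\epsilon2|y-\theta|^2+\epsilon(1-\phi)\,\theta\cdot y .$$

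Now $H(v)-H(1)=w(\sqrt{1+r^2}-1)\ge wq/3$, and $|1-\phi|\le3q+2w$. As $w/3-6\epsilon\ge w/4$, we get

$$M_\theta(z)-M_\theta(1,\theta)\ge\frac w4\,q+\frac\epsilon2|y-\theta|^2-4\epsilon w. \tag{A.1}$$

*Information.* Let $N=\mathbb E\sum_tq_t$, where the expectation includes the draw of $\theta$. We claim that the first two terms of (A.1) contribute at least $\epsilon T/8$ to the expected total.

If $N>1/(16\epsilon^2w^2)$, the first term contributes more than $1/(64\epsilon^2w)$. This is at least $\epsilon T/8$, because $8\epsilon^3wT\le w^4T\le1$.

Otherwise, let $Q_\theta$ be the law of the history, and let $\theta^j$ be $\theta$ with its $j$th sign reversed. The chain rule for relative entropy gives

$$\mathrm{KL}(Q_\theta\,\|\,Q_{\theta^j})\le\mathbb E_\theta\sum_t\Big(\frac{2\epsilon^2y_{t,j}^2}{d}+2\epsilon^2w^2q_t\Big).$$

The average of this over $j$ and $\theta$ is at most $8\epsilon^2T/d^2+2\epsilon^2w^2N\le1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_\theta$ and $Q_{\theta^j}$ is at most $1/2$.

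It follows that for each $t$, the event $y_{t,j}\theta_j\le0$ has probability at least $1/4$ on average over $j$. On that event, $(y_{t,j}-\theta_j)^2\ge1/d$. Hence $\mathbb E|y_t-\theta|^2\ge1/4$, and the second term of (A.1) contributes at least $\epsilon T/8$.

In both cases, the average regret is at least $\epsilon T/8-4\epsilon wT\ge\epsilon T/16$. Since $d\ge m/2$, this proves (a).

**Part (b).** Let $a=\eta/G\in(0,1]$, let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and set

$$P_\theta(z)=(v-2+a\,\theta\cdot y,\ \ ay),\qquad M_\theta(z)=v^2-2v+av\,\theta\cdot y+a|y|^2.$$

The expenditure is convex because $a^2\le4a$. On $2K$ we have $|P_\theta|\le5$. Also $(J-J^\top)z=a(\theta\cdot y,\,-v\theta)$, so the asymmetry is at most $3a\le\eta$. The trade $(1,-\theta/2)$ earns $1+a/4$.

Round $t$ reveals only $\theta\cdot y_t$. Fix the learner's randomization. We can only help it by revealing $\theta\cdot e_t$ instead, where $e_1,e_2,\ldots$ are orthonormal and chosen successively so that $y_t\in\mathrm{span}(e_1,\ldots,e_t)$.

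Given the first $t-1$ of these numbers, the remaining component of $\theta$ is uniform on a sphere in the orthogonal complement. The posterior mean $\bar\theta_t$ is therefore the projection of $\theta$ on $\mathrm{span}(e_1,\ldots,e_{t-1})$. Moreover,

$$\mathbb E(\theta\cdot e_t)^2=\frac{1-\mathbb E|\bar\theta_t|^2}{d-t+1}.$$

By induction, $\mathbb E|\bar\theta_t|^2=(t-1)/d\le1/8$.

The conditional expected payoff of any trade in $2K$ is

$$2v-v^2-av\,\bar\theta_t\cdot y-a|y|^2\ \le\ 1+\frac{av^2|\bar\theta_t|^2}{4}\ \le\ 1+a|\bar\theta_t|^2 .$$

The average regret is thus at least $aT/8$, which proves (b).

These markets arise from exchange economies. Debreu (1974) proved that any continuous function of normalized prices satisfying Walras' law agrees, on any compact set of strictly positive prices, with the aggregate excess demand of consumers having continuous, monotone, strictly convex preferences. Shift the reference price so that all prices above are positive. Then apply his theorem to the affine supply function $P_\theta^{-1}$, with the demand for money determined by Walras' law.

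**Part (c).** Fix a smooth function $f:\mathbb R\to\mathbb R$ with $f(0)=1$ that vanishes on $[1/4,\infty)$. Put $\chi(\zeta)=\zeta_1f(|\zeta|^2)$ for $\zeta\in\mathbb R^m$. The gradient of $\chi$ and the operator norm of its Hessian are bounded by a constant $\Lambda\ge1$ that does not depend on $m$.

Let $\rho=1/(2\Lambda)$. For $\theta$ uniform on the unit sphere of $\mathbb R^d$, put $z_\theta=(1,\rho\theta)\in K$ and

$$C_\theta(z)=C_0(z)-\frac{\rho^2}\Lambda\,\chi\Big(\frac{z-z_\theta}\rho\Big),\qquad C_0(z)=\tfrac12|z|^2-2v .$$

Then $C_\theta$ is convex, and $P_\theta=\nabla C_\theta$ has norm at most $5$ on $2K$.

Outside the ball of radius $\rho/2$ around $z_\theta$, the market coincides with $\nabla C_0$, and the payoff is $2v-|z|^2\le1$. Inside the ball, $|z|\le2$, so the payoff is at most $1+2\rho$. At $z_\theta$ it equals $1-\rho^2+\rho/\Lambda=1+\rho^2$.

A given trade $(v,y)$ lies in the ball only if $y\ne0$ and $\theta\cdot y/|y|\ge\sqrt3/2$. For a unit vector $n$ and $0\le s<1$, the spherical cap bound states that $\Pr(\theta\cdot n\ge s)\le e^{-ds^2/2}$ (Ball, 1997). So a given trade lies in the ball with probability at most $e^{-3d/8}$.

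Until it first enters the ball, the learner behaves exactly as it would in the market $\nabla C_0$, which does not depend on $\theta$. It therefore enters within $T$ rounds with probability at most $Te^{-3d/8}$. If $c\le\rho/4$, this probability is at most $\rho/4$. The average regret is then at least $T(\rho^2-2\rho\cdot\rho/4)=\rho^2T/2$. ∎
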